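\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\Dc}{\overline{\mathbb D}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Acut}{\mathcal A_{\mathrm{cut}}}
\newcommand{\Aadm}{\mathfrak A_{\mathrm{adm}}}

\begin{document}

\title{A Short Proof of Exact Decision and of the Stabilizer Atlas\\
for Affine Coprime-Factor Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an affine segment of right-coprime factor pairs of $n\times n$
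proper real-rational plants whose endpoint block has a determinant that is not
identically zero.  Qiu proved that such a segment has a proper real-rational
common stabilizer exactly when a finite-dimensional semialgebraic set of seeds
is nonempty, that this is decidable for coefficients in an effectively
presented real closed field, and that the seeds generate an atlas of all such
stabilizers.  We give a short proof of these results and of the double-Cayley
factorization behind them.  The factorization follows from one Lyapunov
equation and the matrix Fej\'er--Riesz theorem.  Unimodular interpolants are
products of polynomial matrices near the identity.  Surjectivity of the atlas
follows from a small conjugation, which also shows that one of its three Schur
parameters may be set to zero.
\end{abstract}

\section{Introduction}

The subject of this paper is simultaneous internal stabilization of a segment
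of square plants whose stable right-coprime factors depend affinely on a
parameter.  One wants to decide whether a single proper real-rational
controller stabilizes the whole segment, and to describe all such controllers,
with no bound imposed on their McMillan degree.  Qiu \cite{Qiu} answered both
questions for nondegenerate segments.  Our purpose is to prove the same
theorems, under the same hypotheses, by a shorter argument.

The coprime-factor description of internal stability is classical \cite{Vid}.
For three general plants, simultaneous stabilizability is not rationally
decidable \cite{BG}.  For a segment, it becomes an interpolation problem in
which the spectrum of the interpolant must avoid the negative real axis.  This
approach goes back to Ghosh \cite{Ghosh}, and Cui and Lindquist developed it
for matrix plants by interpolating a square root \cite{CL1,CL2}.  That square
root need not be rational, and Qiu replaced it by a product of two rational
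factors.

A second line of work supplies ideas used below.  Bercovici, Foias and
Tannenbaum \cite{BFT} reduce interpolation under a spectral constraint to
interpolation under a norm constraint by a similarity.  In Popescu's
Banach-algebra version \cite{Pop}, the key hypothesis is that invertible
elements can be lifted.  For scalar polynomial families, common strictly
positive real multipliers were constructed by Anderson et al.\ \cite{ADKKM};
see \cite{Xiong} for a recent proof of the fixed-degree version for segments.
No theorem of these papers, or of \cite{Qiu}, is invoked in our proofs.

The statements, and the plan of factoring, recording jets and lifting them,
are Qiu's.  The simplification comes from using, at each stage, that the
condition to be met is open, so that an approximate construction is enough.
The paper makes three changes.

\begin{enumerate}
\item \emph{One Lyapunov equation for the factorization.}
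In \cite{Qiu}, two commuting rational factors are first obtained by Mergelyan
approximation on a polynomial hull.  A common metric for them is then built
from three Lyapunov equations and shown to be rational.  We reverse the order:
we make the nonrational square root accretive first and truncate its Taylor
series afterwards.  There is then only one matrix to treat, and neither
commutation nor rationality of the Lyapunov solution is needed.

\item \emph{A path for the unimodular lift.}
In \cite{Qiu}, the determinant is lifted through truncated logarithms and
approximation of an entire function, and the remaining factor through the
identity $\mathrm{SL}_n=E_n$ over an Artin ring.  We join the given jets to the
identity and cut the path into short steps.  This standard device from
Banach-algebra $K$-theory \cite[\S3.4]{Bla} treats every $n$ in one paragraph.

\item \emph{A conjugation for the atlas.}
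In \cite{Qiu}, the unimodular matrices with identity jets are covered by
Cayley--Blaschke charts around countably many centers.  We move to a nearby
center and absorb the error in the two Schur interpolants.  The covering is not
needed, and the atlas stays surjective when its chart parameter is zero.
\end{enumerate}

In addition, a congruence modulo one scalar polynomial replaces the local Smith
chains.  Theorem~\ref{thm:factor}, Theorem~\ref{thm:seed},
Corollary~\ref{cor:decision} and Theorem~\ref{thm:atlas} below contain,
respectively, Theorem~3, Theorem~6, Corollary~7 and Theorem~8 of \cite{Qiu}.
Beyond textbook analysis and linear algebra, we use four classical results: the
coprime-factor criterion, the matrix Fej\'er--Riesz theorem, the
linear-fractional description of Schur interpolants, and real quantifier
elimination.  Each is stated where it is used, and each has a counterpart in
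the original proof.

\section{Problem formulation and the classical reduction}

\subsection{Plants and standing hypotheses}

We work throughout in the variable $z=(1-s)/(1+s)$.  It takes the closed right
half-plane, with $\infty$, to the closed unit disk $\Dc$, and a transfer matrix
is proper when it has no pole at $z=-1$.  Let $\mathbb T$ be the unit circle
and $\cR$ the ring of real-rational functions without poles in $\Dc$.  Elements
of $\GL_n(\cR)$ are called \emph{unimodular}; they are the matrices over $\cR$
that are invertible at every point of $\Dc$.  We write $\|\cdot\|_\infty$ for
the maximum of the operator norm on $\Dc$.

Fix $n\geq1$ and $N_0,D_0,N_1,D_1\in\cR^{n\times n}$.  For $0\leq\lambda\leq1$
put
\[
N_\lambda=(1-\lambda)N_0+\lambda N_1,\qquad
D_\lambda=(1-\lambda)D_0+\lambda D_1,\qquad
\cM=\begin{bmatrix}N_0&N_1\\D_0&D_1\end{bmatrix}.
\]
The \emph{standing hypotheses} are as follows: each pair
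$(N_\lambda,D_\lambda)$ is right coprime over $\cR$, each plant
$P_\lambda=N_\lambda D_\lambda^{-1}$ is proper, and $\det\cM\not\equiv0$.  A
\emph{common stabilizer} is a proper real-rational controller that internally
stabilizes every $P_\lambda$.

We use the coprime-factor criterion in the following form \cite{Vid}.  Every
real-rational $K$ has a left-coprime factorization $K=D_c^{-1}N_c$ over $\cR$.
It is proper if and only if $\det D_c(-1)\neq0$.  In that case it internally
stabilizes $P_\lambda$ if and only if $N_cN_\lambda+D_cD_\lambda$ is
unimodular.

\subsection{Normalization}

For $A\in\cR^{n\times n}$ define
\[
[\,N_A\;D_A\,]=[\,I\;A\,]\cM^{-1}.
\]
Call $A$ \emph{reconstructible} if this row has entries in $\cR$ and
$\det D_A(-1)\neq0$.  Let $\Acut$ be the set of $A\in\cR^{n\times n}$ such that
$A(z)$ has no eigenvalue in $(-\infty,0]$ for any $z\in\Dc$.  Equivalently,
$(1-\lambda)I+\lambda A$ is unimodular for all $\lambda\in[0,1]$.  Let $\Aadm$
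be the set of reconstructible elements of $\Acut$.

\begin{prop}[Classical reduction]\label{prop:red}
The common stabilizers are exactly the controllers $K_A=D_A^{-1}N_A$ with
$A\in\Aadm$.
\end{prop}

\begin{proof}
By definition,
\begin{equation}\label{eq:loop}
N_AN_\lambda+D_AD_\lambda=(1-\lambda)I+\lambda A .
\end{equation}
If $A\in\Aadm$, the case $\lambda=0$ shows that $N_A,D_A$ are left coprime, and
the criterion shows that $K_A$ is a common stabilizer.  Conversely, take
left-coprime factors of a common stabilizer and multiply them on the left by
$(N_cN_0+D_cD_0)^{-1}$.  Then $[\,N_c\;D_c\,]\cM=[\,I\;A\,]$ for some
$A\in\cR^{n\times n}$.  This $A$ is reconstructible, and it lies in $\Acut$ by
\eqref{eq:loop}.
\end{proof}

\section{Factorization of the spectral-cut constraint}

A matrix $Q\in\cR^{n\times n}$ is \emph{Schur} if $\|Q\|_\infty\leq1$, and
\emph{strictly Schur} if $\|Q\|_\infty<1$.  A matrix $F\in\cR^{n\times n}$ is
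\emph{strictly accretive} if $F+F^*>0$ on $\Dc$.  By the minimum principle it
suffices to check this on $\mathbb T$.  Strictly accretive matrices are
unimodular, and they are closed under inversion and convex combination.  The
Cayley transform $\cC(Q)=(I+Q)(I-Q)^{-1}$ satisfies
\[
(I-Q)^*\bigl(\cC(Q)+\cC(Q)^*\bigr)(I-Q)=2(I-Q^*Q).
\]
Hence it maps the strictly Schur matrices onto the strictly accretive ones,
with inverse $F\mapsto(F-I)(F+I)^{-1}$.

The matrix Fej\'er--Riesz theorem (\cite{Ros}; see \cite[\S2]{DR}) says the
following.  \emph{If a matrix Laurent polynomial $H$ is positive definite on
$\mathbb T$, there is exactly one matrix polynomial $U$, invertible throughout
$\Dc$, with $U(0)>0$ and $H=U^*U$ on $\mathbb T$.}  If $H$ has real
coefficients, then $\overline{U(\bar z)}$ has the same properties, so $U$ has
real coefficients too.

\begin{thm}[Double-Cayley factorization]\label{thm:factor}
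A matrix $A$ belongs to $\Acut$ if and only if
\[
A=U^{-1}\cC(Q_1)\cC(Q_2)U
\]
with $U$ unimodular and $Q_1,Q_2$ strictly Schur.
\end{thm}

\begin{proof}
If $F_1,F_2$ are strictly accretive and $0\leq\lambda\leq1$, then
\[
(1-\lambda)I+\lambda F_1F_2=F_1\bigl((1-\lambda)F_1^{-1}+\lambda F_2\bigr)
\]
is unimodular.  So $F_1F_2$ and its unimodular conjugates lie in $\Acut$.

Conversely, let $A\in\Acut$.  The spectral condition persists on a slightly
larger disk.  On that disk the principal square root
\[
S=A^{1/2}=\frac2\pi\int_0^{\pi/2}
A\,(\sin^2\theta\,I+\cos^2\theta\,A)^{-1}\,d\theta
\]
\cite[Ch.~6]{Hig} is holomorphic, satisfies $S(\bar z)=\overline{S(z)}$, and
has its eigenvalues in the open right half-plane.  At each $z\in\mathbb T$ the
Lyapunov equation
\[
S^*H_0+H_0S=I
\]
therefore has a unique solution $H_0(z)$, which is positive definite.  As the
solution of a nonsingular linear system, $H_0$ is continuous, and uniqueness
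gives $H_0(\bar z)=\overline{H_0(z)}$.  Its Fej\'er means are thus Laurent
polynomials with real coefficients, Hermitian on $\mathbb T$, that converge
uniformly to $H_0$.  Choose one of them, $H$, with $H>0$ and $S^*H+HS>0$ on
$\mathbb T$.  Factor $H=U^*U$ by the Fej\'er--Riesz theorem, and put
$F=USU^{-1}$.  Then $U$ is unimodular, and
\[
U^*(F+F^*)U=HS+S^*H>0\qquad\text{on }\mathbb T .
\]

The function $F$ is holomorphic and invertible near $\Dc$ and has real Taylor
coefficients.  Let $F_1$ be a Taylor polynomial of $F$ at $0$, and put
\[
F_2=F_1^{-1}UAU^{-1}=F_1^{-1}F^2 .
\]
For large order, $F_1$ is unimodular, and the first expression shows that
$F_2\in\cR^{n\times n}$.  As the order grows, both $F_1$ and $F_2$ tend to $F$
uniformly on $\Dc$.  Hence both are eventually strictly accretive, say
$F_k=\cC(Q_k)$, and $A=U^{-1}F_1F_2U$.
\end{proof}

\begin{rem}
Approximating one factor and defining the other as a quotient is taken from
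\cite{Qiu}; the change is that this is done after $U$ has been found.  For
constant matrices the first half of the proof is classical \cite{BJ}.
\end{rem}

\section{Finite data for reconstruction}

Let $b$ be a monic real polynomial of degree $d\geq1$ with all its zeros in
$\Dc$.  For matrices over $\cR$, write $F\equiv F'\pmod b$ if $F-F'$ has
entries in $b\cR$.  This means that $F$ and $F'$ have the same \emph{jets}: at
each zero of $b$, of multiplicity $m$, their first $m$ Taylor coefficients
agree.  By Hermite interpolation, each class contains exactly one real
polynomial matrix of degree less than $d$, and we identify the class with that
polynomial.  The $n\times n$ classes form a finite-dimensional real algebra.
A class is invertible when its values at the zeros of $b$ are.

\subsection{The node polynomial}

Let $p$ be the monic real polynomial of least degree such that $p\cM^{-1}$ has
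entries in $\cR$ and vanishes at $-1$.  Its zeros $\zeta_j$ are the poles of
$\cM^{-1}$ in $\Dc$ together with $-1$.  The multiplicity $m_j$ of $\zeta_j$ is
the order of the pole, increased by one at $-1$.

\begin{lem}[Finite determinacy]\label{lem:mod}
If $A\equiv A'\pmod p$, then $A$ is reconstructible if and only if $A'$ is.
\end{lem}

\begin{proof}
Write $A-A'=pG$ with $G\in\cR^{n\times n}$.  The rows $[\,N_A\;D_A\,]$ and
$[\,N_{A'}\;D_{A'}\,]$ differ by $[\,0\;G\,]\,p\cM^{-1}$, which has entries in
$\cR$ and vanishes at $-1$.
\end{proof}

\subsection{Unimodular lifts}

\begin{lem}[Unimodular lift]\label{lem:lift}
Let $u$ be an $n\times n$ class modulo $b$.
\begin{enumerate}
\item[(a)] The class contains a unimodular matrix if and only if $\det u$ is
nonzero at all zeros of $b$ and has the same sign at all real zeros of $b$.
\item[(b)] Every unimodular matrix in the class is a uniform limit on $\Dc$ of
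unimodular matrices $u+bG$ with $G\in\mathbb Q[z]^{n\times n}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The determinant of a unimodular matrix has no zero in $\Dc$, so it keeps
its sign on $[-1,1]$.  For the converse we may assume that the sign is
positive, after multiplying by $\operatorname{diag}(-1,1,\dots,1)$ if
necessary.  A class is a free choice of jets at the zeros of $b$ in the closed
upper half-plane, with real jets at real zeros.  The groups
$\GL_n^+(\mathbb R)$ and $\GL_n(\mathbb C)$ are path connected, and higher
Taylor coefficients do not affect invertibility.  So there is a path $u_t$ of
invertible classes from $u_0=I$ to $u_1=u$.  By uniform continuity, for large
$m$ each class
\[
V_k=u_{(k-1)/m}^{-1}\,u_{k/m},\qquad 1\leq k\leq m,
\]
viewed as a polynomial of degree less than $d$, satisfies
$\|V_k-I\|_\infty<1$.  These polynomials are unimodular, and
$V_1\cdots V_m\equiv u\pmod b$.

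(b) Write the matrix as $u+bG_0$ with $G_0\in\cR^{n\times n}$.  Truncate the
Taylor series of $G_0$ and round its coefficients.  Invertibility on $\Dc$
survives small uniform perturbations.
\end{proof}

\subsection{Schur lifts}

Assume now that the zeros of $b$ lie in the open disk $\mathbb D$.  Let $T$ be
the real $nd\times nd$ matrix of multiplication by $z$ on
$(\mathbb R[z]/(b))^n$ in the monomial basis.  Its eigenvalues are the zeros of
$b$.  Let $X$ and $Y$ be the $nd\times n$ block columns of coefficients of the
class $I$ and of a given class $w$.  The remainder of a column function
$f=\sum f_qz^q$ modulo $b$ has coefficient vector $\Lambda f=\sum T^qXf_q$.
Thus $W\equiv w\pmod b$ means $\Lambda W=Y$.  The \emph{Pick matrix}
$\Pi=\Pi(w)$ is the unique solution of
\begin{equation}\label{eq:stein}
\Pi-T\Pi T^*=XX^*-YY^* .
\end{equation}
When $\Pi>0$, define
\begin{gather*}
\Theta(z)=I_{2n}-(1-z)\begin{bmatrix}X^*\\Y^*\end{bmatrix}
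(I-zT^*)^{-1}\Pi^{-1}(I-T)^{-1}[\,X\;\;{-Y}\,],\\
\cL_w(R)=(\Theta_{11}R+\Theta_{12})(\Theta_{21}R+\Theta_{22})^{-1},
\end{gather*}
where the $\Theta_{ij}$ are the $n\times n$ blocks of $\Theta$.  The classical
Nevanlinna--Pick theorem (\cite{BGR}; see \cite[(3.21) and Thm.~3.8]{BB}) reads
as follows.  \emph{If $\Pi>0$, the holomorphic contractive functions $W$ on
$\mathbb D$ with $\Lambda W=Y$ are exactly the functions $\cL_w(R)$ with $R$
holomorphic and contractive on $\mathbb D$.}

\begin{lem}[Standard Schur lift]\label{lem:pick}
\leavevmode
\begin{enumerate}
\item[(a)] If the class $w$ contains a strictly Schur matrix, then $\Pi(w)>0$.
\item[(b)] If $\Pi(w)>0$, the Schur matrices in the class $w$ are exactly the
matrices $\cL_w(R)$ with $R\in\cR^{n\times n}$ Schur.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $W$ be that matrix, and let $M_W$ be multiplication by $W$ on the Hardy
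space $H^2(\mathbb C^n)$.  The map $\Lambda$ is bounded from this space onto
$\mathbb C^{nd}$, and $\Lambda M_Wf=\sum T^qYf_q$.  Hence
\[
\Pi=\sum_{q\geq0}T^q(XX^*-YY^*)T^{*q}=\Lambda(I-M_WM_W^*)\Lambda^*>0 .
\]

(b) The matrix $\Theta$ is real-rational, and $\det\Theta\not\equiv0$ because
$\Theta(1)=I$.  For $W=\cL_w(R)$ we have
\[
\Theta^{-1}\begin{bmatrix}W\\I\end{bmatrix}
=\begin{bmatrix}R\\I\end{bmatrix}(\Theta_{21}R+\Theta_{22})^{-1}.
\]
So $W$ is real-rational if and only if $R$ is.  A real-rational function
bounded on $\mathbb D$ belongs to $\cR$.
\end{proof}

\section{Finite seeds, exact decision, and synthesis}

\subsection{Admissible seeds}

Let $d=\deg p$.  For real $r>1$ put $b_r(z)=r^{-d}p(rz)$; its zeros
$\alpha_j=\zeta_j/r$ lie in $\mathbb D$.  A \emph{seed} at radius $r$ is a
tuple
\[
\xi=(u,w_1,w_2,\gamma_1,\gamma_2)
\]
of three $n\times n$ classes modulo $b_r$ and two numbers $0<\gamma_k<1$.
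Write
\[
\Phi(U,W_1,W_2)=U^{-1}\cC(\gamma_1W_1)\cC(\gamma_2W_2)U .
\]
The seed is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(S1)] $\det u$ is nonzero at every $\alpha_j$ and has the same sign at
all real $\alpha_j$.
\item[(S2)] $\Pi(w_1)>0$ and $\Pi(w_2)>0$.
\item[(S3)] $B(z/r)$ is reconstructible, where $B$ is the polynomial of degree
less than $d$ that represents $\Phi(u,w_1,w_2)$ modulo $b_r$.
\end{enumerate}
The inverses needed in (S3) exist: $u$ is invertible by (S1), and $w_k$ has a
Schur representative by (S2) and Lemma~\ref{lem:pick}(b).

\begin{rem}
These are the admissible seeds of \cite[\S5.1]{Qiu}.  If
$L_j\cM R_j=\operatorname{diag}((z-\zeta_j)^{\kappa_{j\ell}})$ is a local Smith
form, then
$\cM^{-1}=R_j\operatorname{diag}((z-\zeta_j)^{-\kappa_{j\ell}})L_j$ has a pole
of order $\max_\ell\kappa_{j\ell}$.  So the nodes and jet lengths agree.
Conditions 3 and 4 there are (S3) written in these coordinates.  Passing from
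monomial to Taylor coefficients changes $\Pi$ by a congruence and leaves
$\Theta$ unchanged.
\end{rem}

\subsection{The seed criterion}

A \emph{lift} of a seed is a triple $(U,W_1,W_2)$ congruent to $(u,w_1,w_2)$
modulo $b_r$, with $U$ unimodular and $W_1,W_2$ Schur.  Its \emph{output} is
\begin{equation}\label{eq:output}
A(z)=\Phi(U,W_1,W_2)(z/r).
\end{equation}

\begin{thm}[Finite seed criterion]\label{thm:seed}
Assume the standing hypotheses.
\begin{enumerate}
\item[(a)] Every admissible seed has a lift, and the output of each of its
lifts belongs to $\Aadm$.
\item[(b)] Every $A\in\Aadm$ is the output of a lift of an admissible seed,
with $r$ rational and $W_1,W_2$ strictly Schur.
\end{enumerate}
In particular, a common stabilizer exists if and only if there is an admissible
seed at some radius $r>1$.
\end{thm}

\begin{proof}
For any lift of any seed, $\Phi(U,W_1,W_2)\equiv B\pmod{b_r}$.  Substituting
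$z/r$ gives $A(z)\equiv B(z/r)\pmod p$.  By Lemma~\ref{lem:mod}, condition (S3)
therefore holds if and only if the output $A$ is reconstructible.

(a) A lift exists by Lemmas~\ref{lem:lift}(a) and~\ref{lem:pick}(b).  The
output of any lift lies in $\Acut$ by Theorem~\ref{thm:factor}, because each
$\gamma_kW_k$ is strictly Schur.  It is reconstructible by (S3).

(b) Choose a rational $r>1$ so close to $1$ that $A(rz)$ still lies in $\Acut$.
By Theorem~\ref{thm:factor}, $A(rz)=U^{-1}\cC(Q_1)\cC(Q_2)U$.  Choose
$\|Q_k\|_\infty<\gamma_k<1$ and put $W_k=Q_k/\gamma_k$.  The classes of
$U,W_1,W_2$ modulo $b_r$, together with $\gamma_1,\gamma_2$, form a seed having
a lift with output $A$.  It satisfies (S1) by Lemma~\ref{lem:lift}(a), (S2) by
Lemma~\ref{lem:pick}(a), and (S3) because $A$ is reconstructible.

The last assertion now follows from Proposition~\ref{prop:red}.
\end{proof}

\subsection{Decision and synthesis}

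Let $\mathbb F\subset\mathbb R$ be an effectively presented real closed field,
meaning that arithmetic, comparison and root isolation in $\mathbb F$ are
effective.  The real algebraic numbers are an example.  Real quantifier
elimination \cite{Tar,BPR} gives an algorithm that decides whether a
first-order formula over $\mathbb F$ has a real solution and, if so, returns a
solution with coordinates in $\mathbb F$.

\begin{cor}[Exact decision]\label{cor:decision}
Assume the standing hypotheses, and let $N_0,D_0,N_1,D_1$ have coefficients in
$\mathbb F$.  The admissible pairs $(r,\xi)$ form a computable semialgebraic
subset of $\mathbb R^{3n^2d+3}$.  Testing it for emptiness decides whether a
common stabilizer exists, with no bound on or search over controller degree.
If the set is nonempty, a terminating exact procedure constructs a common
stabilizer.
\end{cor}

\begin{proof}
Factoring the denominators of $\cM^{-1}$ over $\mathbb F(i)$ gives the
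$\zeta_j$ and $p\in\mathbb F[z]$.  The coordinates are $r,\gamma_1,\gamma_2$
and the coefficients of $u,w_1,w_2$.  Condition (S1) consists of sign
conditions on the real and imaginary parts of the numbers $\det u(\zeta_j/r)$.
Condition (S2) says that the two equations \eqref{eq:stein} have symmetric
solutions with positive leading principal minors.

For (S3), introduce $1/r$ and the inverse classes of $u$, $I-\gamma_1w_1$ and
$I-\gamma_2w_2$ as quantified unknowns.  Multiplication modulo the monic
polynomial $b_r$ is polynomial in the coefficients.  Hence so is every Laurent
coefficient of $[\,I\;B(z/r)\,]\cM^{-1}$ at every $\zeta_j$.  Condition (S3)
asks that the finitely many principal-part coefficients vanish, and that the
right block of the constant term at $-1$ have nonzero determinant.
Admissibility is thus a first-order formula over $\mathbb F$, and by
Theorem~\ref{thm:seed} quantifier elimination decides existence.

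In the positive case, take an admissible $(r,\xi)$ over $\mathbb F$.  Run
through $G\in\mathbb Q[z]^{n\times n}$ until the determinant of $U=u+b_rG$ has
no zero in $\Dc$.  Each test is decidable, and the search stops by
Lemma~\ref{lem:lift}.  Put $W_k=\cL_{w_k}(0)$, form $A$ by \eqref{eq:output},
and return $K_A$.
\end{proof}

As in \cite{Qiu}, the only enumeration is of an auxiliary polynomial, and it
takes place after existence has been decided.

\section{The atlas of all common stabilizers}

For each rational $r>1$, list as $E_0,E_1,\dots$ the unimodular matrices of the
form $I+b_rG$ with $G\in\mathbb Q[z]^{n\times n}$.  These are the
\emph{centers}.  Let
\[
\beta(z)=\prod_j\Bigl(\frac{z-\alpha_j}{1-\bar\alpha_jz}\Bigr)^{m_j},
\]
so that $\beta\in b_r\cR$ and $\|\beta\|_\infty=1$.  For each admissible seed
$\xi$, fix any unimodular $U_\xi\equiv u\pmod{b_r}$.  Given an index $\nu$ and
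Schur matrices $R_0,R_1,R_2$, with $R_0$ strictly Schur, put
\begin{equation}\label{eq:atlas}
U=U_\xi E_\nu\,\cC(\beta R_0),\qquad
W_1=\cL_{w_1}(R_1),\qquad W_2=\cL_{w_2}(R_2),
\end{equation}
and define $A$ by \eqref{eq:output}.

\begin{thm}[Surjective atlas]\label{thm:atlas}
Assume the standing hypotheses.  For every rational $r>1$, every admissible
seed $\xi$ at radius $r$, and all $\nu,R_0,R_1,R_2$ as above, $K_A$ is a common
stabilizer.  Every common stabilizer arises in this way, and does so with
$R_0=0$.
\end{thm}

\begin{proof}
The matrix $\cC(\beta R_0)$ is unimodular and congruent to $I$ modulo $b_r$.
With Lemma~\ref{lem:pick}(b), this shows that \eqref{eq:atlas} is a lift of
$\xi$.  The first claim follows from Theorem~\ref{thm:seed}(a) and
Proposition~\ref{prop:red}.

Conversely, write a common stabilizer as $K_A$ with $A\in\Aadm$, and take $r$,
$\xi$ and a lift $(U,W_1,W_2)$ as in Theorem~\ref{thm:seed}(b).  The matrix
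$U_\xi^{-1}U$ is unimodular and congruent to $I$.  By Lemma~\ref{lem:lift}(b)
it is a uniform limit of centers.  So $\nu$ can be chosen to make
\[
V=U_\xi E_\nu U^{-1}
\]
as close to $I$ as we please.  Since $W_1,W_2$ are strictly Schur, we can
arrange that $VW_1V^{-1}$ and $VW_2V^{-1}$ are Schur.  Because $V\equiv I$,
these matrices lie in the classes $w_1$ and $w_2$.  Lemma~\ref{lem:pick}(b)
gives Schur matrices $R_k$ with $VW_kV^{-1}=\cL_{w_k}(R_k)$.  Finally,
\[
\Phi(U_\xi E_\nu,\,VW_1V^{-1},\,VW_2V^{-1})=\Phi(U,W_1,W_2),
\]
since $U_\xi E_\nu=VU$.  Thus $(r,\xi,\nu,0,R_1,R_2)$ produces $A$.
\end{proof}

\begin{rem}
The atlas of \cite{Qiu} has a longer list of centers, with $G$ ranging over
matrices with entries in $\mathbb F(z)\cap\cR$.  Adding unimodular centers
congruent to $I$ affects neither half of the proof, so that version follows as
well.  The map is not injective.
\end{rem}

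\section{An exact separation example}

Theorem~\ref{thm:atlas} removes the parameter $R_0$, and one may ask whether
the similarity in Theorem~\ref{thm:factor} can be removed too.  The following
example, which is not used above, shows that it cannot even be taken constant.
Let
\[
A(z)=I+40z\begin{bmatrix}z&-1\\z^2&-z\end{bmatrix}.
\]
Since $(A-I)^2=0$, we have $A\in\Acut$.  Suppose that a constant conjugate $A'$
of $A$ equals $F^{-1}F'$ with $F,F'$ strictly accretive.  Then $F(0)=F'(0)$.  A
common constant congruence of $F$ and $F'$ conjugates $A'$, so we may assume
$F(0)+F(0)^*=2I$.  On $|z|=1/2$, the Herglotz representation gives
\[
\|F-F(0)\|\leq2,\qquad \|F'-F(0)\|\leq2,\qquad F+F^*\geq\tfrac23I .
\]
Hence $\|A'-I\|\leq\|F^{-1}\|\,\|F'-F\|\leq12$ there.  The trace of
$(A(\tfrac12)-I)(A(-\tfrac12)-I)$ would then have modulus at most
$2\cdot12^2=288$.  Direct computation shows that it equals $400$.

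\section{Scope and conclusion}

Under the standing hypotheses, the factorization, the seed criterion and the
atlas of \cite{Qiu} have been proved for every $n\geq1$, including multiple
zeros of $\det\cM$, zeros on the stability boundary, and zeros at infinity.
For coefficients in an effectively presented real closed field, so have exact
decision and synthesis.  The atlas needs only two Schur parameters and
polynomial centers.

The restrictions of \cite{Qiu} remain.  We do not treat rectangular plants,
families with several parameters, or the case $\det\cM\equiv0$.  We prove no
bound on the running time or on the degree of the controller produced.

\end{document}
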